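# Learning Competitive Equilibria with Bandit Feedback in Almost Every Concave Exchange Economy

Claude

*Autonomous unpublished manuscript*

A mechanism repeatedly divides $m$ resources among $n$ agents, observes noisy values of the bundles it hands out, and is charged for its distance from a competitive equilibrium (CE). Guo, Kandasamy, Gonzalez, Jordan and Stoica introduced this problem for utilities of a known parametric form. We remove the parametric assumption. For arbitrary concave monotone utilities and almost every endowment, a single algorithm has loss $\widetilde O(T^{2/3})$ over $T$ rounds. The exponent is independent of $n$ and $m$, and it is optimal. For smooth utilities of unknown form, the loss improves to $\widetilde O(\sqrt T)$. Under a small random perturbation of the endowments, the first bound is uniform over utilities, with a constant that is polynomial whenever $n$ or $m$ is bounded. The perturbation must move the total supply: if only the division of a fixed supply is random, the best uniform exponent tends to one as $n$ and $m$ grow.

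## 1 Introduction

Competitive equilibrium is a standard rule for sharing several resources among agents with different needs. Its allocations are Pareto efficient, and no agent would rather keep her endowment. To apply the rule, a mechanism needs the agents' utilities. In settings such as shared compute clusters, agents cannot state these functions and can only report how well an allocation worked.

Guo et al. [12] turned this difficulty into an online learning problem. They gave $\widetilde O(\sqrt T)$ loss bounds for utilities $\mu(\theta_i^\top\phi(\cdot))$, where $\mu$ and $\phi$ are known, and left broader classes of utilities open. The natural target is the class of all concave monotone utilities, since a mechanism that does not know the utilities will rarely know their functional form.

For bandit optimization, concavity is enough to give a dimension-free exponent [1, 2]. An equilibrium, however, is a fixed point. Concave economies can encode hard fixed point problems [19], whose query complexity suffers from the curse of dimensionality [4, 13]. Economists met a similar difficulty with the number of equilibria, and Debreu [5] resolved it for smooth economies by showing that the pathological endowments have measure zero. We ask whether the same is true of learning, even without smoothness.

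### 1.1 Contributions & summary of results

We use the feedback model and the CE loss of [12]. Write $k=\min(n,m)$.

Our main result is that the curse of dimensionality is exceptional. For all concave monotone utilities and almost every endowment, the loss is $\widetilde O(T^{2/3})$ (Theorem 4.2). The utilities may have kinks, flat pieces and unbounded gradients. Resources may be complements, and equilibria need not be unique or interior.

This follows from a finite-time bound (Theorem 4.1). An adversary chooses the utilities, and the endowments are perturbed uniformly over intervals of length $\rho$. The constant in front of $T^{2/3}$ is then $B^{O(k)}$, where $B$ bounds $n+m$, $1/\rho$ and a few elementary parameters. In particular, it is polynomial in the number of agents for a fixed number of resources. The algorithm solves only convex programs.

For smooth utilities, we obtain the $\widetilde O(\sqrt T)$ rate of [12] at almost every endowment, with no parametric model (Theorem 4.3).

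Two lower bounds show that the main result has the right form. The exponent $2/3$ cannot be improved (Theorem 4.4). A uniform bound needs randomness in the supply, and its constant must be $B^{\Omega(k)}$ (Theorem 4.5).

### 1.2 Related work

The closest work is [12]. Liu et al. [15] study a Markovian exchange economy with a welfare objective under function approximation. Work on fair division with bandit feedback considers additive values [20, 25, 27]. Tourky and Yannelis [26] prove a consistency theorem for general economies, where the feedback is a noisy report of aggregate excess demand. We know of no earlier bound on the CE loss with a dimension-free exponent for general concave utilities.

Generic properties of equilibria go back to Debreu [5, 6]. Páscoa and Werlang [18] and Shannon and Zame [24] prove generic determinacy under weaker curvature conditions. These are qualitative results about exact equilibria, whereas learning requires quantitative control of approximate ones. Our perturbation model follows smoothed analysis [23]. Huang and Teng [14] show that Leontief markets remain computationally hard under smoothing when both dimensions grow. Devanur and Kannan [7] give algorithms for piecewise linear markets with few goods, or with few agents and separable utilities.

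We borrow several classical ideas. Searching over multipliers as well as prices is in the spirit of Negishi [17], and following a path of equilibria is the homotopy method [9]. Our covering argument uses Minty's parametrization of monotone sets [16], much as Dudley's approximation of convex bodies does [8]. Our convex optimization routine is a variant of the value-oracle methods in [1, 21].

## 2 Background

### 2.1 Exchange economies

There are $n\ge2$ agents and $m\ge2$ divisible resources. Agent $i$ has an endowment $e_i$, and the supply is $s=\sum_i e_i$. The set of endowments is
$$\mathcal E=\{e\in\mathbb R^{n\times m}:\ e_{ij}>0,\ s_j<1\ \text{for all } i,j\}.$$
An allocation $x$ is feasible if $x_i\ge0$ and $\sum_ix_i\le s$. The supply is rescaled to $\mathbf 1$ in [12]. We keep it explicit because it will vary.

Throughout, each utility $u_i:[0,1]^m\to[0,1]$ is continuous, concave and nondecreasing, with $u_i(y+t\mathbf 1)>u_i(y)$ for $t>0$. We normalize prices to lie in $\Pi=\{p\in[0,1]^m:\max_jp_j=1\}$. The best utility that agent $i$ can afford is
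$$v_i(p)=\max\{u_i(y):\ 0\le y\le s,\ p\cdot y\le p\cdot e_i\}.$$

### 2.2 Equilibria and multipliers

We describe an equilibrium by its prices and the agents' marginal utilities of income.

**Definition 2.1.** A pair $(\lambda,p)\in\mathbb R_+^n\times\Pi$ is an *equilibrium pair* of $e$ if there is a feasible $x$ such that, for each $i$, we have $p\cdot x_i=p\cdot e_i$ and $x_i$ maximizes $u_i(y)-\lambda_i\,p\cdot y$ over $[0,1]^m$.

In this case $(x,p)$ is a CE, and $u_i(x_i)=v_i(p)$ for all $i$.

## 3 Online Learning Formulation

The mechanism knows $e$ but not the utilities. In round $t$ it chooses a feasible allocation $x_t$ and prices $p_t$. Agent $i$ reports $u_i(x_{t,i})$ plus noise that is conditionally centered and $1$-sub-Gaussian.

### 3.1 Loss

The CE loss of [12] is
$$\ell^{\rm CE}(x,p)=\sum_{i=1}^n\big(v_i(p)-u_i(x_i)\big)^+,\qquad L^{\rm CE}_T=\sum_{t=1}^T\ell^{\rm CE}(x_t,p_t).$$

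### 3.2 Model and assumptions

The almost-everywhere bound for concave utilities needs no further assumption. The finite-time bound is stated in terms of one known number $B\ge n+m$.

**Assumption 3.1.** The endowment is drawn once, uniformly from a closed axis-parallel cube $\mathcal Q\subset\mathcal E$ of side $\rho\ge1/B$. For every $e\in\mathcal Q$:

- **(A1)** $e_{ij}\ge2/B$ and $s_j\le1-2/B$.
- **(A2)** $u_i(y+t\mathbf 1)\ge u_i(y)+t/B$ whenever $0\le t\le1/B$ and $0\le y\le s+\mathbf 1/B$.

For any fixed utilities and cube, this holds for all large $B$. Indeed, suppose $s_j\le1-2a$ on $\mathcal Q$. Then $u_i(y+a\mathbf 1)-u_i(y)$ has a positive minimum over $[0,1-a]^m$, and concavity extends the resulting slope to shorter steps.

Unless stated otherwise, $c$ denotes an absolute constant that may change from line to line. The symbol $J$ is the all-ones $n\times m$ matrix, and $\|\cdot\|$ is the Euclidean norm.

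## 4 Algorithm and Theoretical Results

The algorithm withholds a reserve $\xi$ of each resource from each agent, and follows the equilibria of $e-\xi J$ as $\xi$ shrinks. Set $\xi_0=B^{-4}$. The search space is
$$\Theta=[0,\xi_0]\times[0,B]^n\times\Pi .$$
A point $\theta=(\xi,\lambda,p)$ is *exact* if $(\lambda,p)$ is an equilibrium pair of $e-\xi J$.

Let $g_i(q)=\max_{0\le y\le s}\{u_i(y)-q\cdot y\}$. For $x\in[0,s]^n$, define the gap
$$\Gamma(x,\theta)=\max\Big\{\max_i\big[g_i(\lambda_ip)+\lambda_i\,p\cdot(e_i-\xi\mathbf 1)-u_i(x_i)\big],\ \max_j\big[\textstyle\sum_ix_{ij}-s_j+n\xi\big]\Big\}.$$
An exact point has $\Gamma(x,\theta)\le0$ for its equilibrium allocation $x$.

**Computation of the gap.** The gap fails to be convex only through products of $\xi$, $\lambda$ and $p$. For a box $W$, the routine $\mathrm{Solve}(W,\tau)$ linearizes these products and minimizes the resulting convex function (Lemma A.3). It returns $x$, a point $\theta\in W\cap\Theta$, and an estimate $\widehat\Gamma$ within $\tau$ of $\Gamma(x,\theta)$. If $W\cap\Theta$ is empty, it returns $\widehat\Gamma=\infty$. To estimate $u_i(y)$ within $\varepsilon$, it gives $y$ to agent $i$, and nothing to the others, for $\lceil2\varepsilon^{-2}\log(2T^2)\rceil$ rounds.

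**Cells.** Call the coordinates of $\lambda$ *long* if $n\ge m$, and call those of $p$ long otherwise. The remaining $k+1$ coordinates, including $\xi$, are *short*. Let $A=B^{c_1+7}$, with $c_1$ from Lemma B.3, and let $\delta_h=2^{-h}\xi_0$.

The level-$h$ grid has spacing $A\delta_h$ in long coordinates and $\delta_h/A^2$ in short ones. Each coordinate is shifted independently and uniformly at random. A level-$h$ *cell* is the intersection of a closed grid box with the layer $[\delta_h/2,\delta_h]\times[0,B]^n\times[0,1]^m$.

The routine $\mathrm{Refine}(W,h)$ starts from the intersection of $W$ with this layer and handles one coordinate at a time. It intersects each surviving box with every level-$h$ grid interval that the box meets in that coordinate. A piece $W'$ survives if $\mathrm{Solve}(W',\delta_h^2)$ gives $\widehat\Gamma\le3\delta_h^2$. Each final survivor specifies one interval per coordinate, and the routine returns the corresponding cells.

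**Algorithm 1** (inputs $B$ and $T$).

1. Draw the grids for levels $0,\dots,H$, where $H=\lceil\frac16\log_2T\rceil$.
2. *Initialization.* Cut $\{\xi_0\}\times[0,B]^n\times[0,1]^m$ along the level-$0$ grid in the short coordinates. Run $\mathrm{Refine}(W,0)$ on each piece $W$, and mark the returned cells.
3. *Continuation.* While some marked cell $W$ is unprocessed, run $\mathrm{Refine}(W,h)$ for each level $h$ within one of the level of $W$. Mark the returned cells.
4. *Release of the reserve.* Take each marked level-$H$ cell, with center $(\xi,\lambda,p)$, and each $R\in\{\delta_H,2\delta_H,4\delta_H,\dots\}$ up to $2B$. Run $\mathrm{Solve}(W,\delta_H^2)$, where $W$ has $\xi=0$ and its other coordinates range over the admissible values within $R$ of $(\lambda,p)$.
5. *Commitment.* Take the output of step 4 with the smallest $\widehat\Gamma$. Scale its allocation down, if necessary, until it is feasible. Play it with its prices in all remaining rounds.

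The algorithm is cut off after round $T$. If step 4 has no output, it plays the endowment.

**On the algorithm design.** The reserve is needed because utilities cannot be observed outside $[0,s]$. If one agent holds all of a resource, the loss can vanish on a continuum of prices, which would make the search too large. With a reserve, every relevant bundle can be probed from above. The two grid spacings keep the linearization error small, while making the cost exponential only in the number of short coordinates.

### 4.1 Upper bounds on the loss

**Theorem 4.1.** Under Assumption 3.1, for all $T\ge3$ and $\eta\in(0,1)$, Algorithm 1 satisfies
$$L^{\rm CE}_T\le B^{ck}\,\eta^{-2}\,T^{2/3}\log^cT$$
with probability at least $1-\eta$ over the endowment, the grids and the noise.

**Theorem 4.2.** There is an algorithm, whose only input is $e$, with the following property. For all utilities as in Section 2.1 and Lebesgue-almost every $e\in\mathcal E$, almost surely
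$$L_T^{\rm CE}=O(T^{2/3}\log^cT).$$

Call $u_i$ *smooth* if it satisfies two conditions:

- On $(0,1)^m$ it is $C^2$, its partial derivatives are positive, and its Hessian is negative definite on the orthogonal complement of its gradient.
- Every $y$ with $u_i(y)>u_i(0)$ at which $u_i$ has a supergradient is strictly positive.

Examples include Cobb–Douglas utilities and CES utilities with exponent below one, with positive weights.

**Theorem 4.3.** There is an algorithm, whose only input is $e$, such that for all smooth utilities and almost every $e\in\mathcal E$, almost surely $L_T^{\rm CE}=O(\sqrt T\log^cT)$.

**Proof sketch.** Consider equilibria of two different endowments, with incomes $b_i=p\cdot e_i$. Dividing each agent's optimality condition by the logarithmic mean of her two multipliers gives
$$\Delta p\cdot\Delta s+\Delta\log\lambda\cdot\Delta b\ \lesssim\ \|\Delta p\|_1\,\|\Delta\log\lambda\|_1 .$$
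If the right side were zero, the equilibrium correspondence would be monotone. The error is a *product*, so it can be absorbed by rescaling either factor, and we rescale the one of lower dimension. A volume argument then shows that the pairs with gap $O(\delta^2)$ are covered by $B^{O(k)}$ sets of diameter $B^{O(1)}\delta$, in expectation and at every scale $\delta$.

The same estimate shows that the equilibria along a line of endowments have finite expected length. Hence the path followed in step 3 typically ends close to an equilibrium of $e$. The search costs about $\delta_H^{-4}$ rounds and leaves a loss of about $\delta_H^2$ per round. Balancing these gives $T^{2/3}$.

### 4.2 Lower bounds on the loss

**Theorem 4.4.** Let $n,m\ge2$ and let the noise be independent standard Gaussian. There is a cube $\mathcal Q$ such that the following holds for $e$ uniform on $\mathcal Q$. For all large $T$ and every algorithm, some utilities give
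$$L_T^{\rm CE}\ge T^{2/3}/(16n)$$
with probability at least $1/3$. For every algorithm that runs indefinitely, there are fixed utilities for which, with probability at least $1/3$, this inequality holds for infinitely many $T$. The utilities are Leontief or affine, and Assumption 3.1 holds with $B$ depending only on $n$ and $m$.

These instances have no common feature map, so they lie outside the class $\mathcal P$ defined in [12].

**Theorem 4.5.** Let $d\ge2$, $n=d+1$ and $m=2d$. There are $c_d>0$ and $\bar e\in\mathcal E$, with supply $\bar s$, such that the following holds for all large $T$. Let $e$ have any distribution supported on
$$\|e-\bar e\|_\infty\le c_d,\qquad\|s-\bar s\|_\infty\le c_dT^{-2/(d-1)}.$$
For every algorithm, even with noiseless feedback, some utilities give $L_T^{\rm CE}\ge c_dT^{1-2/(d-1)}$ with probability at least $1/2$. These utilities satisfy (A2) for all $B$ above a constant depending on $d$.

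Taking $s=\bar s$ shows that randomly dividing a fixed supply cannot replace Assumption 3.1. Taking a cube of side $1/B\asymp T^{-2/(d-1)}$ gives a loss of order $B^{(k-8)/6}T^{2/3}$. The power of $B$ in Theorem 4.1 must therefore grow linearly in $k$.

## 5 Conclusion

At almost every endowment, concavity and monotonicity suffice to learn a competitive equilibrium at the optimal rate $T^{2/3}$, and smoothness gives $\sqrt T$. We have not optimized the constants. Theorem 4.1 is a high-probability statement, and we do not know whether the same rate holds in expectation over the perturbation. As in [12], we have assumed truthful feedback.

## A Technical Lemmas

We use four published facts. Let $V_R$ be the volume of a ball of radius $R$ in $\mathbb R^N$.

**Lemma A.1.**

- **(a)** [22] For $N\ge3$, a box with sides $a_1,\dots,a_N$ can be covered by at most $cN^2V_R^{-1}\prod_j(a_j+2R)$ balls of radius $R$.
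- **(b)** (Isodiametric inequality.) A set of diameter at most $2R$ has volume at most $V_R$.
- **(c)** [10, Chapter 3] Any two points of a compact connected set $Z$ with Hausdorff measure $\mathcal H^1(Z)<\infty$ are joined by an arc in $Z$ of length at most $\mathcal H^1(Z)$.
- **(d)** [3] Let $K\subset\mathbb R^N$ be nonempty, compact and convex. Let $\Phi:[0,1]\times K\rightrightarrows K$ have a closed graph and nonempty convex values. Then $\{(t,z):z\in\Phi(t,z)\}$ contains a compact connected set meeting both $t=0$ and $t=1$.

**Lemma A.2.** Let $f$ be continuous and convex on a $D$-dimensional box, with oscillation at most $V$. Suppose each query returns $f$ with an arbitrary error of at most $\varepsilon\le V/2$. A deterministic algorithm with $\mathrm{poly}(D,\log(V/\varepsilon))$ queries finds a point whose value is within $\mathrm{poly}(D)\,\varepsilon$ of the minimum.

*Proof.* We may assume that the box is the unit cube and $D\ge2$. Put $r=1/(4D)$ and $\varphi=1/(16D^2)$. Run the ellipsoid method, in coordinates where the current ellipsoid is the unit ball. Discarding $\{z:a\cdot z>2r\}$, for a unit vector $a$, reduces the volume by a factor $\exp(-\Omega(1/D))$ [11, Section 3.3].

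If the ball of radius $2r$ is not inside the cube, a facet provides such a cut. Otherwise let $g=f-f(0)$, with estimates $\hat g$ accurate to $2\varepsilon$. Query the $2D$ points at distance $r$ along the axes. If all have $\hat g\le4\varepsilon/\varphi^2$, every subgradient at $0$ has norm at most $\mathrm{poly}(D)\varepsilon$. The center is then nearly optimal within the ellipsoid, and we stop.

If not, start at a point $x$ with $\|x\|=r$ and $\hat g(x)>4\varepsilon/\varphi^2$. Its neighbors are the points
$$x'=(x\pm\varphi r\,b_j)/\sqrt{1+\varphi^2},$$
where the $b_j$ form an orthonormal basis of $x^\perp$. Move to a neighbor whenever $\hat g(x')>(1+\varphi^2)\hat g(x)$. This ends after $O(\varphi^{-2}\log(V/\varepsilon))$ moves, at a point where $g(x')\le(1+3\varphi^2)g(x)$ for all neighbors.

Let $v$ be a subgradient at $x$. Then $v\cdot x\ge g(x)>0$ and $v\cdot(x'-x)\le3\varphi^2\,v\cdot x$. With $a=x/r$, this gives $|v\cdot b_j|\le4\varphi\,v\cdot a$. For $\|z\|\le1$ and $a\cdot z>2r$, it follows that
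$$v\cdot(z-x)\ge(r-4\varphi\sqrt D)\,v\cdot a\ge0 .$$
So we may cut with $a$, and every discarded point of the cube is no better than some queried point.

We also stop when the volume falls below $(\varepsilon/V)^D$. Consider the cube contracted by the factor $\varepsilon/V$ about a minimizer. All its points are $\varepsilon$-optimal, and one of them has been discarded. Under either stopping rule, the queried point with the smallest estimate has the required accuracy. ∎

For a box $W$, let $\kappa(W)$ be the largest product of two side lengths taken from two different blocks among $\xi$, $\lambda$ and $p$.

**Lemma A.3.** For $\tau\le\xi_0^2$, the routine $\mathrm{Solve}(W,\tau)$ can be implemented with $(B\log(1/\tau))^c$ utility estimates of accuracy $\tau/B^c$, all at bundles in $[0,s]$. If these estimates are accurate, then $|\widehat\Gamma-\Gamma(x,\theta)|\le\tau$. If in addition $W$ contains an exact point, then
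$$\widehat\Gamma\le2\tau+2B^3\kappa(W).$$

*Proof.* Consider each nonempty box $W\cap\{p_j=1\}$. Replace $\lambda_ip$ and $\lambda_i\,p\cdot(e_i-\xi\mathbf 1)$ by their first-order Taylor polynomials at its center. Each $g_i$ is convex and $1$-Lipschitz for $\|\cdot\|_1$. The modified gap is therefore convex in $(x,\theta)$, and differs from $\Gamma$ by at most $m(B+4)\kappa(W)\le B^3\kappa(W)$.

Minimize it to accuracy $\tau$ by Lemma A.2, evaluating each $g_i$ by an inner application of that lemma. Estimate $\Gamma$ at the output in the same way. Return the output with the smallest estimate over $j$. ∎

**Lemma A.4.** Under Assumption 3.1, let $e(t)$, $t\in[0,1]$, be a continuous path within $\ell_\infty$-distance $2\xi_0$ of $\mathcal Q$. Every equilibrium pair of $e(t)$ has $\lambda\in[B^{-2},B]^n$. The set of triples $(t,\lambda,p)$ formed by these pairs contains a compact connected set meeting $t=0$ and $t=1$.

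*Proof.* The entries of $e(t)$ are at least $1/B$, and (A2) applies to every bundle below its supply. Comparing $x_i$ with $0$ gives $\lambda_i\le B$. Comparing it with $x_i+\mathbf 1/B$ gives $\lambda_i\ge B^{-2}$.

Apply Lemma A.1(d) to the usual market correspondence. Each agent chooses an optimal affordable bundle in $[0,1]^m$, and a price in the simplex maximizes the value of excess demand. At a fixed point the allocation is feasible, so all budgets bind by (A2).

The Lagrange multipliers of each fixed point form a nonempty compact box. Attaching them to a compact connected set of fixed points gives a compact set, which is connected because its fibers are connected. Finally, rescale $(\lambda,p)$ so that $p\in\Pi$, and drop $x$. ∎

## B Covering the Approximate Equilibria

**Definition B.1.** A pair $(\lambda,p)\in[B^{-3},B]^n\times\Pi$ is *$\delta$-consistent* with $e\in[0,1]^{n\times m}$ if there are $x_i\in[0,1]^m$ and $r\in\mathbb R^m_+$ such that:

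- **(C1)** $\|\sum_ix_i+r-s\|_\infty\le\delta$ and $p\cdot r\le\delta^2$.
- **(C2)** $|p\cdot(x_i-e_i)|\le\delta$ for all $i$.
- **(C3)** For all $i$ and $y\in[0,1]^m$,
$$u_i(y)\le u_i(x_i)+\lambda_i\,p\cdot(y-x_i)+\delta^2+\delta\|(y-s)^+\|_\infty .$$

Below, $\Delta$ denotes a primed quantity minus the unprimed one.

**Lemma B.2.** Let $(\lambda,p)$ and $(\lambda',p')$ be $\delta$-consistent with $e$ and $e'$, respectively, and put $\gamma_i=\log(\lambda_i'/\lambda_i)$. There are points $\bar p_i$ on the segment $[p,p']$ such that
$$\Delta p\cdot\Delta s+\sum_i\gamma_i\,\bar p_i\cdot\Delta e_i\le\|\gamma\|_1\|\Delta p\|_1+B^6\delta\big(\delta+\|\gamma\|_1+\|\Delta p\|_1+\|\Delta s\|_\infty\big).$$

*Proof.* By (C1), $\|(x_i'-s)^+\|_\infty\le\delta+\|\Delta s\|_\infty$, and likewise with the roles exchanged. Apply (C3) for each pair at the other pair's bundle, and add:
$$(\lambda_i'p'-\lambda_ip)\cdot\Delta x_i\le4\delta^2+2\delta\|\Delta s\|_\infty .$$

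Let $\bar\lambda_i=\Delta\lambda_i/\gamma_i$ be the logarithmic mean, which lies between $\lambda_i$ and $\lambda_i'$. Put
$$\bar p_i=\frac{(\lambda_i'-\bar\lambda_i)p'+(\bar\lambda_i-\lambda_i)p}{\Delta\lambda_i}.$$
If $\gamma_i=0$, take $\bar\lambda_i=\lambda_i$ and $\bar p_i=p$. In both cases $\lambda_i'p'-\lambda_ip=\bar\lambda_i(\Delta p+\gamma_i\bar p_i)$. Dividing by $\bar\lambda_i\ge B^{-3}$ and summing gives
$$\Delta p\cdot\sum_i\Delta x_i+\sum_i\gamma_i\,\bar p_i\cdot\Delta x_i\le B^4\big(4\delta^2+2\delta\|\Delta s\|_\infty\big).\tag{1}$$

Since $\Delta p\cdot\Delta r\le p\cdot r+p'\cdot r'\le2\delta^2$, the first term of (1) is at least $\Delta p\cdot\Delta s-2\delta\|\Delta p\|_1-2\delta^2$. For the second term, (C2) gives
$$|\bar p_i\cdot(\Delta x_i-\Delta e_i)|\le2\delta+\|\bar p_i-p\|_1+\|\bar p_i-p'\|_1=2\delta+\|\Delta p\|_1 .$$
Substituting both bounds into (1) proves the claim. ∎

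**Lemma B.3.** There is an absolute constant $c_1$ with the following property. Let $\mathcal N_\delta(e)$ be the least number of sets of diameter at most $B^{c_1}\delta$ that cover the pairs $\delta$-consistent with $e$. If $e$ is uniform on a cube in $[0,1]^{n\times m}$ of side $\rho\ge1/B$, then for every $\delta>0$,
$$\mathbb E\,\mathcal N_\delta(e)\le B^{ck}.$$

*Proof.* At the cost of a factor $m$, it suffices to cover the pairs with $p_m=1$. Condition on the entries $e_{ij}$ with $i<n$ and $j<m$. This leaves $N=n+m-1$ free entries.

*Coordinates.* Set $(\alpha,\beta)=(B^{-2},B^5)$ if $n\ge m$, and $(\alpha,\beta)=(B^5,B^{-2})$ otherwise. To each consistent triple $(e,\lambda,p)$, associate the vectors in $\mathbb R^N$
$$\mathbf y=\Big(\frac{e_{1m}}\alpha,\dots,\frac{e_{n-1,m}}\alpha,\frac{p\cdot e_n}\alpha,\frac{s_1}\beta,\dots,\frac{s_{m-1}}\beta\Big),$$
$$\mathbf z=(\alpha\log\lambda_1,\dots,\alpha\log\lambda_n,\beta p_1,\dots,\beta p_{m-1}),\qquad\mathbf w=\mathbf y-\mathbf z .$$

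Take two such triples. We have $\Delta p_m=0$, and $\bar p_i\cdot\Delta e_i=\Delta e_{im}$ for $i<n$. Also $|\bar p_n\cdot\Delta e_n-\Delta(p\cdot e_n)|\le\|\Delta p\|_1$. The free entries are $B^c$-Lipschitz functions of $(\mathbf y,\mathbf z)$, so $\|\Delta s\|_\infty\le B^c(\|\Delta\mathbf y\|+\|\Delta\mathbf z\|)$. Moreover,
$$2\|\gamma\|_1\|\Delta p\|_1\le\frac{\sqrt{nm}}{\alpha\beta}\|\Delta\mathbf z\|^2\le\tfrac14\|\Delta\mathbf z\|^2 .$$
Lemma B.2 therefore gives, with $\mu=B^c\delta$,
$$\Delta\mathbf y\cdot\Delta\mathbf z\le\tfrac14\|\Delta\mathbf z\|^2+\mu\big(\mu+\|\Delta\mathbf y\|+\|\Delta\mathbf z\|\big).$$
Expanding $\|\Delta\mathbf w\|^2$, we obtain
$$\|\Delta\mathbf w\|^2\ge(\|\Delta\mathbf y\|-\mu)^2+\tfrac12(\|\Delta\mathbf z\|-2\mu)^2-5\mu^2 .$$
Hence $\|\Delta\mathbf y\|\le\|\Delta\mathbf w\|+4\mu$ and $\|\Delta\mathbf z\|\le\sqrt2\|\Delta\mathbf w\|+6\mu$.

Put $R=6N\mu$. If $R>B^{-2}$, a single set of diameter $B^c\delta$ covers all pairs. So assume $R\le B^{-2}$.

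*One ball.* Fix a ball of radius $R$. Any two consistent triples whose vectors $\mathbf w$ lie in it satisfy
$$\|\Delta\mathbf y\|\le2R+R/N,\qquad\|\Delta\mathbf z\|\le4R .$$
By the second bound, their pairs $(\lambda,p)$ form a set of diameter at most $B^{c_1}\delta$.

Say that $e$ *hits* the ball if it occurs in such a triple. Fix the price $p^0$ of one of these triples. Define $\tilde{\mathbf y}(e)$ as $\mathbf y$, with $p^0\cdot e_n$ in place of $p\cdot e_n$. Then
$$\|\tilde{\mathbf y}-\mathbf y\|\le4R\sqrt m/(\alpha\beta)\le R/(2N).$$
So $\tilde{\mathbf y}$ maps the endowments that hit the ball into a set of diameter at most $2R(1+1/N)$. By Lemma A.1(b), this set has volume at most $3V_R$. The map $\tilde{\mathbf y}$ is affine in the free entries, with determinant $\alpha^{-n}\beta^{-(m-1)}$. The ball is therefore hit with probability at most
$$3V_R\,\alpha^n\beta^{m-1}\rho^{-N}.\tag2$$

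*All balls.* Every $\mathbf w$ lies in a fixed box. It has $n-1$ sides of length $\rho/\alpha+4\alpha\log B$, one of length $m/\alpha+4\alpha\log B$, and $m-1$ of length $\rho/\beta+\beta$. Cover this box using Lemma A.1(a). By (2) and $R\le\min(\alpha,\beta)$, the expected number of balls hit is at most
$$cN^2\,\frac m\rho\Big(1+\frac{(4\log B+2)\alpha^2}\rho\Big)^n\Big(1+\frac{3\beta^2}\rho\Big)^{m-1}.$$
Of the last two factors, the one whose parameter is $B^{-2}$ is at most $(1+1/B)^B\le3$. The other has exponent at most $k$, so it is at most $B^{ck}$. ∎

## C Bounding $L^{\rm CE}$

Assumption 3.1 is in force for the next two lemmas. The first shows that a positive reserve makes every point with a small gap consistent.

**Lemma C.1.** Let $\delta\le\xi_0$, and let $\theta=(\xi,\lambda,p)\in\Theta$ have $\xi\in[\delta/2,\delta]$. If $\Gamma(x,\theta)\le4\delta^2$ for some $x$, then $(\lambda,p)$ is $B^6\delta$-consistent with $e$.

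*Proof.* Put $\tau=4\delta^2$ and $b_i=p\cdot(x_i-e_i+\xi\mathbf 1)$. The supply terms of $\Gamma$ give $x_i\le s-(\delta/2)\mathbf 1$ and $\sum_ib_i\le m\tau$. The other terms give
$$u_i(y)\le u_i(x_i)+\lambda_i\big(p\cdot(y-x_i)+b_i\big)+\tau\qquad(0\le y\le s).\tag3$$

Take $y=x_i+t\mathbf 1$ with $t=2B\tau\le\delta/2$. By (A2), $\lambda_i(mt+b_i)\ge\tau$. Thus $b_i\ge-mt$ for every $i$. Together with the bound on $\sum_ib_i$, this gives
$$|b_i|\le nmt\le B^3\tau/2,\qquad\lambda_i\ge\frac{\tau}{(n+1)mt}\ge B^{-3}.$$
Condition (C2) follows. For (C1), take $r=s-(n\xi-\tau)\mathbf 1-\sum_ix_i\ge0$. It satisfies $p\cdot r\le m\tau+nmt\le B^3\tau$.

For (C3), let $f(y)=u_i(y)-u_i(x_i)-\lambda_i\,p\cdot(y-x_i)$. This function is concave and vanishes at $x_i$. By (3), it is at most $B^4\tau$ on $[0,s]$. Given $y\in[0,1]^m$, put $a=\|(y-s)^+\|_\infty$. The point $x_i+(y-x_i)/(1+2a/\delta)$ lies in $[0,s]$, so
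$$f(y)\le B^4\tau(1+2a/\delta)=4B^4\delta^2+8B^4\delta a .\qquad∎$$

The equilibrium path can fold back many times as the reserve shrinks. The next lemma shows that the part visible to the algorithm still ends near an equilibrium of $e$.

**Lemma C.2.** Let $0<\delta\le\xi_0$ and $K\ge1$. With probability at least $1-B^{ck}/K$, there is a compact connected set $\mathcal C$ of exact points such that:

- every point of $\mathcal C$ has $\xi\in[\delta,\xi_0]$, and some point has $\xi=\xi_0$;
- $\mathcal C$ contains a point $(\delta,\lambda,p)$ with $(\lambda,p)$ within distance $K\delta$ of an equilibrium pair of $e$.

*Proof.* Draw $e^0$ uniformly from $\mathcal Q^+=\mathcal Q+[-2\xi_0,0]^{n\times m}$. Define
$$Z=\{(t,\lambda,p):\ 0\le t\le2\xi_0,\ (\lambda,p)\text{ is an equilibrium pair of }e^0+tJ\}.$$
Let $\varepsilon=2\xi_0/M$ for an integer $M$. For $t\in[j\varepsilon,(j+1)\varepsilon]$, every equilibrium pair of $e^0+tJ$ is $B\varepsilon$-consistent with $e^0+j\varepsilon J$. So $Z$ is covered by $\sum_{j<M}\mathcal N_{B\varepsilon}(e^0+j\varepsilon J)$ sets of diameter at most $B^c\varepsilon$. Consequently,
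$$\mathcal H^1(Z)\le U:=\liminf_{M\to\infty}B^c\varepsilon\sum_{j<M}\mathcal N_{B\varepsilon}(e^0+j\varepsilon J).$$
Lemma B.3 and Fatou's lemma give $\mathbb EU\le B^{ck}$.

By Lemmas A.4 and A.1(c), almost surely $Z$ contains an arc of length at most $U$ from $t=0$ to $t=2\xi_0$. Parametrize it by length. Let $\phi(t)$ be the first time at which its first coordinate equals $t$. The function $\phi$ is nondecreasing with values in $[0,U]$, so
$$\int_{\xi_0}^{2\xi_0}\big(\phi(t)-\phi(t-\delta)\big)\,dt\le\delta U .\tag4$$

Suppose that $\phi(t)-\phi(t-\delta)\le K\delta$. Then the conclusion holds for $e=e^0+tJ$. To see this, take the subarc that ends at time $\phi(t-\delta)$ and begins at the last visit to $t-\xi_0$ up to that time. Replace its first coordinate $t'$ by $\xi=t-t'$. The point of the arc at time $\phi(t)$ supplies the nearby equilibrium pair.

Now draw $t$ uniformly from $[\xi_0,2\xi_0]$. By (4), the conclusion fails for $e^0+tJ$ with probability at most $\mathbb EU/(K\xi_0)$. For each such $t$ we have $\mathcal Q\subset\mathcal Q^++tJ$, and $\operatorname{vol}\mathcal Q^+\le3\operatorname{vol}\mathcal Q$. The failure probability for $e$ uniform on $\mathcal Q$ is therefore at most three times as large. ∎

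### C.1 Proof of Theorem 4.1

We may assume $\eta\ge3/T$, since otherwise the bound exceeds $nT$. At most $T$ utility estimates are completed, and each fails with probability at most $T^{-2}$. With probability at least $1-\eta/3$, the actual run is thus an initial part of a run in which all estimates are accurate. We analyze such a run.

**The tests.** Let $S_h$ be the set of $\theta\in\Theta$ in layer $h$ with $\min_x\Gamma(x,\theta)\le4\delta_h^2$. A box tested at level $h$ has sides at most twice the level-$h$ spacings, so its $\kappa$ is at most $4\delta_h^2/A$. By Lemma A.3, a box containing an exact point survives, and every surviving box meets $S_h$.

**Length of the search.** Let $M$ be the total number of cells, over all levels $h$, that meet the corresponding $S_h$. By Lemma C.1, the $(\lambda,p)$-projection of $S_h$ is covered by $\mathcal N_{B^6\delta_h}(e)$ sets of diameter at most $A\delta_h/B$. These sets do not depend on the grids.

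An interval of length $a$ meets $1+a/b$ intervals of a randomly shifted grid of spacing $b$, in expectation. Each covering set, together with the range of $\xi$, therefore meets at most $(1+1/B)^B(1+A^3)^{k+1}$ cells in expectation. By Lemma B.3 and Markov's inequality, with probability at least $1-\eta/3$,
$$M\le B^{ck}(H+1)/\eta .$$

At any stage of Refine, distinct survivors extend to distinct cells that meet $S_h$. So one call makes $O(B(M+1))$ tests. At most $M$ cells are marked, so there are at most $3M+B^{ck}$ calls. Step 4 adds $O(M\log(B/\delta_H))$ calls of Solve. Each call of Solve takes at most $B^c\delta_H^{-4}\log^cT$ rounds. The search therefore lasts at most
$$B^{ck}\eta^{-2}T^{2/3}\log^cT\quad\text{rounds}.\tag5$$

**Quality of the output.** Apply Lemma C.2 with $\delta=\delta_H$ and $K=B^{ck}/\eta$. The set $\mathcal C$ exists with probability at least $1-\eta/3$.

Step 2 marks a cell containing a point of $\mathcal C$ with $\xi=\xi_0$. If a point of $\mathcal C$ lies in one marked cell, step 3 marks every cell containing it. There are finitely many cells, they are closed, and they cover $\mathcal C$. Hence the marked part of $\mathcal C$ is nonempty, closed and relatively open. It is therefore all of $\mathcal C$.

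In particular, the center of some marked level-$H$ cell is within $(A+K)\delta_H$ of an equilibrium pair of $e$, in each coordinate of $(\lambda,p)$. One box of step 4 then contains an exact point and has $R\le2(A+K)\delta_H$. By Lemma A.3, the selected output satisfies
$$\Gamma\big(x,(0,\lambda,p)\big)\le\varepsilon:=B^cK^2\delta_H^2 .$$
Weak duality gives
$$v_i(p)\le g_i(\lambda_ip)+\lambda_i\,p\cdot e_i\le u_i(x_i)+\varepsilon .$$
The allocation $x/(1+B\varepsilon)$ is feasible. By concavity, this scaling costs each agent at most $B\varepsilon$. The committed pair therefore has
$$\ell^{\rm CE}\le B^2\varepsilon\le B^{ck}\eta^{-2}T^{-1/3}.\tag6$$
Each round of the search costs at most $n$. Combining (5) and (6) proves the theorem. ∎

### C.2 Proof of Theorem 4.2

In epoch $r=2,3,\dots$, run Algorithm 1 with horizon $2^r$ and $B_r=n+m+\lceil\log r\rceil$.

Fix a cube $\mathcal Q\subset\mathcal E$ and draw $e$ uniformly from it. Assumption 3.1 holds with $B_r$ for all large $r$, and $B_r^{ck}=o(r)$. Apply Theorem 4.1 with $\eta=r^{-2}$. By the Borel–Cantelli lemma, almost surely all but finitely many epochs have loss at most $r^c2^{2r/3}$. Summing over epochs gives the stated rate.

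By Fubini's theorem, this holds almost surely for almost every $e\in\mathcal Q$. Countably many cubes cover $\mathcal E$. ∎

### C.3 Proof of Theorem 4.3

In this proof prices lie in the simplex, and implied constants may depend on the economy.

**Local structure.** Suppose $\ell^{\rm CE}(x,p)=0$. An agent with $p\cdot x_i\le p\cdot e_i$ is maximizing her utility, so $u_i$ has a supergradient at $x_i$. By smoothness, $x_i$ is strictly positive. She spends her whole budget, because her marginal utilities are positive and $s$ is unaffordable. Thus no agent underspends, and feasibility forces every budget to bind. So $(x,p)$ is a CE with $0<x_{ij}<s_j$ and positive prices.

Near such a point, the demands $d_i(p)$ and the excess demand $Z(p)=\sum_id_i(p)-s$ are $C^1$. For almost every $e$, the derivative of $Z$ along the simplex is injective at every such equilibrium. This is Debreu's application of Sard's theorem [5, 6]. Fix such an $e$. The zero-loss pairs form a compact discrete set, so there are finitely many. Near each of them, say $(x^*,p^*)$,
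$$\|Z(p)\|\asymp\|p-p^*\|,\qquad v_i(p)-u_i(y)\asymp\|y-d_i(p)\|^2\ \text{ if }p\cdot y=p\cdot e_i .\tag7$$

A feasible pair with sufficiently small loss $\varepsilon$ lies near one of these equilibria, by compactness. Each agent underspends by $O(\varepsilon)$. By feasibility, overspending and unused supply are also $O(\varepsilon)$. Now (7) gives $\|x_i-d_i(p)\|=O(\sqrt\varepsilon)$, and hence $\|Z(p)\|=O(\sqrt\varepsilon)$. So the pair is within $O(\sqrt\varepsilon)$ of that equilibrium.

**The algorithm.** Use epochs of length $T=2^r$. In each, first run Algorithm 1 with parameter $B_r$ and horizon $\lceil\sqrt T\rceil$. By (5), (6) and the argument of Section C.2, for almost every $e$, almost surely its output is within $1/\log T$ of an equilibrium $(x^*,p^*)$ in all late epochs.

Put $C=\log\log T$. The rest of the epoch consists of stages. The first has $\delta=1/\log T$, and $\delta$ is halved after each. A stage starts from a pair $(x,p)$ within $\delta$ of $(x^*,p^*)$, and proceeds as follows.

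1. Take a $(\delta/C)$-net, of size $O(C^m)$, of the prices within $\delta$ of $p$.
2. For each $p'$ in the net, let $\bar x_i$ be the projection of $x_i$ onto agent $i$'s budget hyperplane at $p'$. Maximize $u_i$ over a cube of side $C\delta$ in this hyperplane, centered at $\bar x_i$. Use Lemma A.2 with accuracy $\delta^2/C^3$, and call the result $\hat d_i(p')$.
3. To query $u_i(y)$ in step 2, post $p'$ and give $y$ to agent $i$. Give each other agent $l$ the bundle
$$\bar x_l+\frac{s-y-\sum_{l'\ne i}\bar x_{l'}}{n-1}.$$
4. Choose the $p'$ that minimizes $\|\sum_i\hat d_i(p')-s\|$. Pass $(\hat d(p'),p')$ to the next stage.

If a prescribed allocation is ever infeasible, play the endowment for the rest of the epoch.

**Analysis.** Almost surely, all estimates are accurate in all late epochs. For large $C$, the cube in step 2 contains $d_i(p')$. So (7) gives $\|\hat d_i(p')-d_i(p')\|=O(\delta/C)$. Some net point has $\|Z\|=O(\delta/C)$, and hence so does the chosen one. By (7), the new pair is within $O(\delta/C)\le\delta/2$ of $(x^*,p^*)$, as required.

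The bundles in step 3 sum to $s$ and lie on their budget hyperplanes. They are within $O(C\delta)=o(1)$ of the demands. They are therefore feasible, and by (7) each round costs $O(C^2\delta^2)$.

A stage with $\delta\ge T^{-1/4}$ lasts $O(\delta^{-4}\log^cT)$ rounds. These stages cost $O(\sqrt T\log^cT)$ in total. Every later round costs $O(C^2T^{-1/2})$, and the initial run costs $O(\sqrt T)$. Summing over epochs completes the proof. ∎

## D Proofs of the Lower Bounds

### D.1 Proof of Theorem 4.4

Let $\mathcal Q=[\frac1{2n},\frac1{2n}+\frac1{4n^2}]^{n\times m}$. Draw $(a,w)$ uniformly from $[0,\frac12]\times[\frac13,\frac23]$, and set
$$u_i(y)=\tfrac12\min(y_1,y_2)\quad(i<n),\qquad u_n(y)=a+\tfrac12\big(wy_1+(1-w)y_2\big).$$

For a feasible $x$, let $z=s-x_n$ and $D=z_1-z_2$. The first $n-1$ agents have total utility at most $\frac12\min(z_1,z_2)$. Hence
$$\sum_iu_i(x_i)\le u_n(s)-|D|/6 .$$

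For prices $p$, let $\pi=p_1/(p_1+p_2)$, with $\pi=0$ if both prices vanish. Put $b_i=\pi e_{i1}+(1-\pi)e_{i2}$. Of the first two resources, agent $i<n$ can afford $(b_i,b_i)$. Agent $n$ can afford both bundles
$$(s_1,s_2)-\sum_{i<n}(b_i,b_i)\pm\tfrac1{4n}(1-\pi,-\pi).$$
All these bundles lie between $0$ and the supply, by the choice of $\mathcal Q$. Thus $\sum_iv_i(p)\ge u_n(s)+|w-\pi|/(8n)$, and
$$\ell^{\rm CE}(x,p)\ge\frac{|D|}6+\frac{|w-\pi|}{8n}.\tag8$$

Fix $e$ and put $\varepsilon=T^{-1/3}$. Compare $(a,w)$ with $(a-\varepsilon(s_1-s_2)/2,\ w+\varepsilon)$. The mean feedback differs only for agent $n$, and there by $\varepsilon|D|/2$. Stop the interaction just before the feedback of the first round in which $\sum_t|D_t|>T^{2/3}$. The two stopped histories have KL divergence at most $1/8$, so their total variation distance is at most $1/4$.

For each of the two instances, consider the action sequences with loss below $T^{2/3}/(16n)$. By (8), these sequences are never stopped, and the two sets are disjoint. Their probabilities under the respective instances therefore sum to at most $5/4$.

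The shift changes the distribution of $(a,w)$ by $O(\varepsilon)$ in total variation. Averaging over $(a,w)$ and $e$, the loss is at least $T^{2/3}/(16n)$ with probability at least $3/8-O(\varepsilon)$. This proves the first claim. By the reverse Fatou lemma, the event occurs infinitely often with probability at least $3/8$. Fixing a suitable $(a,w)$ proves the second. ∎

### D.2 Proof of Theorem 4.5

Here constants may depend on $d$. A *discrete Brouwer function* $f$ maps $[N]^d$ to $\{0\}$ and the signed unit vectors. It satisfies $z+f(z)\in[N]^d$, and $\|f(z)-f(z')\|_\infty\le1$ whenever $\|z-z'\|_\infty\le1$. Chen and Teng [4, Theorem 2.2] prove that any randomized algorithm for finding a zero needs $\Omega(N^{d-1})$ expected queries in the worst case.

**A smooth field.** Let $P$ be the projection onto $[N]^d$. Extend $f$ to $\mathbb Z^d$ by $f(Pz)+\operatorname{sgn}(Pz-z)$, with the sign taken coordinatewise. This creates no new zeros, and no coordinate of $f$ takes both signs on a unit cube.

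Interpolate by a fixed smooth product partition of unity, so that each $F(\zeta)$ is a convex combination of the values at the corners of the unit cube containing $\zeta$. The field $F$ has bounded first and second derivatives, and:

- $F_j(\zeta)\ge1$ if $\zeta_j\le0$, and $F_j(\zeta)\le-1$ if $\zeta_j\ge N+1$;
- if $\|F(\zeta)\|_1<1$, then one of those corners is a zero of $f$.

**The economy.** Write a bundle as $y=(X,Y)\in[0,1]^d\times[0,1]^d$. Set
$$\bar s=\tfrac12\mathbf 1,\qquad a=\frac1{20d^2},\qquad b=\tfrac12-da .$$
Agent $j\in[d]$ owns $2a$ of resource $Y_j$ and $a$ of every other resource. Agent $0$ owns the rest. This defines $\bar e$.

Put $r_j=(b-X_j)/a$. Let $\zeta_j$ be the affine function of $r_j$ that sends $0.6$ to $0$ and $0.9$ to $N+1$. With $\psi(t)=\min(3t,t)$, define
$$u_j(y)=X_j+\frac2a\sum_{g=1}^m\min(y_g,a)\qquad(j\in[d]),$$
$$u_0(y)=\sum_{j=1}^d\Big[3X_j-\tfrac12X_j^2+\psi\big(Y_j-b-\beta F_j(\zeta)\big)\Big].$$
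Take $\beta$ to be a small constant times $N^{-2}$. Then $u_0$ is a minimum of $2^d$ increasing concave functions, since each is linear in $Y$ and has $X$-Hessian $-I+O(\beta N^2)$. Rescaling the utilities into $[0,1]$ changes only constants.

**The unperturbed economy.** Suppose that $\beta=0$, $e=\bar e$ and $\ell^{\rm CE}(x,p)=0$. Since $u_j(x_j)\ge u_j(e_j)$, every agent $j\ge1$ holds some of every resource. As $d\ge2$, nobody holds all of any resource. Thus nobody underspends, and $(x,p)$ is a CE.

Scale $p$ so that agent $0$ has multiplier one. Then all prices are at least $1$, and no supply is unused. The other agents together can buy at most $d(m+1)a<\frac12$ of the most expensive resource. So agent $0$ holds some of it, and all prices are at most $3$. The others therefore hold at most $3d(m+1)a<\frac12$ of each resource, and agent $0$ holds some of every resource.

At such prices, agent $j$ buys $a$ of everything and spends her remaining income $ap_{Y_j}$ on $X_j$. At agent $0$'s bundle, we therefore have $r_j=p_{Y_j}/p_{X_j}$.

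**Small loss reveals a zero.** Restore $\beta$, and let $\varepsilon$ be a sufficiently small constant times $\beta$. Suppose that $\|e-\bar e\|_\infty\le c_d$, $\|s-\bar s\|_\infty\le\varepsilon$ and $\ell^{\rm CE}(x,p)\le\varepsilon$.

The loss is continuous in $(x,p,e)$ and in the utilities. By compactness, for small $c_d$ and large $N$, the pair $(x,p)$ is as close as we wish to one of the equilibria just described. In particular:

- all holdings are bounded away from $0$ and from the supply;
- agent $j$'s holding of $X_j$ exceeds $a$ by a constant, and her other holdings are close to $a$;
- price ratios are at most $4$, and $|r_j-p_{Y_j}/p_{X_j}|\le0.05$.

Each agent underspends by $O(\varepsilon)$, since she could otherwise gain by buying more of an $X$ resource. Hence overspending and unused supply are $O(\varepsilon)$. It follows that no cost-neutral change of a bundle within $[0,s]$ gains more than $O(\varepsilon)$.

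For agent $l\ge1$, trading $Y_j$ against $X_l$ shows that she holds $a+O(\varepsilon)$ of $Y_j$. So agent $0$ holds $Y_j=b+O(\varepsilon)$. Evaluate $\zeta$ at agent $0$'s bundle, and put $t=\beta/(2d)$. A trade of size $O(t)$ changes $\beta F$ by only $O(t/N)$.

If $F_j(\zeta)\ge1/d$, then $r_j<0.9$, and so $p_{Y_j}/p_{X_j}\le0.95$. Agent $0$ can buy $t$ more of $Y_j$, at marginal utility $3$, and pay with $X_j$. She gains at least $3t-2.85t-O(t/N)$.

If $F_j(\zeta)\le-1/d$, then $r_j>0.6$, and so $p_{Y_j}/p_{X_j}\ge0.55$. She can sell $t$ of $Y_j$, at marginal utility $1$, and buy $X_j$. She gains at least $1.1t-t-O(t/N)$.

Both gains exceed the permitted $O(\varepsilon)$. Therefore $\|F(\zeta)\|_1<1$.

**Reduction.** One round can be simulated with $2^d$ queries to $f$. These queries find a zero whenever the round has loss at most $\varepsilon$. Suppose that, for every $f$, some round among the first $T$ has such a loss with probability at least $1/2$. Restarting the simulation would then find a zero with at most $2^{d+1}T$ expected queries.

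This contradicts [4] when $N$ is a large constant times $T^{1/(d-1)}$. Hence for some $f$, with probability at least $1/2$, every round has loss above $\varepsilon\asymp T^{-2/(d-1)}$. ∎
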